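\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\R}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\B}{\mathbb B}

\begin{document}

\title[Nearly optimal storage for halfspace depth]{Nearly optimal storage for approximating the halfspace depth of a point in a convex body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The halfspace (or Tukey) depth of a point in a convex body $K\subset\Rd$ is the least fraction of the volume of $K$ that a hyperplane through the point can cut off. Gupta and Narayanan showed that all depths exceeding $\eps$ can be reported with relative error $\eps$ using $O(\eps^{-(5d+1)/2})$ storage and $O(\eps^{-2}\ln^2(1/\eps))$ query time. They left open whether these bounds are sharp.

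For every fixed $d\ge2$, we determine the worst-case storage for this problem up to a factor $O(\ln^2(1/\eps))$. After an affine normalization of $K$, it is $\eps^{-\alpha_d}$ bits, where $\alpha_d=\frac{d-1}{d+1}+\frac{2(d-1)}{d+4}<3$. The data structure that attains this has query time $O(\eps^{-7})$. A second data structure, whose storage exponent is also less than $3$, has query time $o(\eps^{-2})$, and so improves both earlier bounds at once. If $K$ is centrally symmetric, the first query time drops to $o(\eps^{-2})$ and the second becomes polylogarithmic. We do not bound the preprocessing time.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Membership and depth in convex bodies}
The cost of approximate membership in a convex body $K\subset\Rd$ is well understood. If mistakes are allowed within distance $\eps\cdot\operatorname{diam}(K)$ of the boundary, then storage space $O(\eps^{-(d-1)/2})$ and query time $O(\ln(1/\eps))$ suffice. This was proved by Arya, da Fonseca, and Mount \cite{AFM17}, and again, through the Hilbert metric, by Abdelkader and Mount \cite{AbMo24}.

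A finer question is how central a given point is. The \emph{halfspace depth} of $q\in\Rd$ in an open convex body $K$ is
\[
D_K(q)=\inf_{\|u\|=1}\frac{|\{z\in K:\langle u,z-q\rangle\ge0\}|}{|K|},
\]
where $|\cdot|$ denotes volume. For $\de>0$, the set $K_\de=\{q:D_K(q)\ge\de\}$ is compact and convex. It is called a depth-trimmed region in statistics and a convex floating body in geometry; see the survey \cite{NSW19}.

\subsection{The approximate depth query problem}
Let $\eps\in(0,1/3)$. Following Gupta and Narayanan \cite{GuNa24}, an answer to the \emph{$\eps$-approximate depth query} ($\eps$-ADQ) for $K$ at $q\in\Rd$ is a number $\mathfrak D(q)$ such that
\[
\begin{cases}
\mathfrak D(q)=\eps,&\text{if }D_K(q)\le\eps,\\
(1-\eps)D_K(q)\le\mathfrak D(q)\le(1-\eps)^{-1}D_K(q),&\text{otherwise.}
\end{cases}
\]
Their main result \cite[Theorem 1.1]{GuNa24} is a data structure for this problem with storage space $O(\eps^{-(5d+1)/2})$ and query time $O(\eps^{-2}\ln^2(1/\eps))$. We know of no later improvement. We show that the storage exponent need not grow beyond $3$, whatever the dimension. Set
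\[
\alpha_d=\frac{d-1}{d+1}+\frac{2(d-1)}{d+4},\qquad
\beta_d=\frac{d-1}{d+1}+\frac{2d}{d+2},
\]
so that $\alpha_d<\beta_d<3$. Storage space counts stored numbers, and query time counts arithmetic operations, comparisons, and memory accesses.

\begin{theorem}\label{T:main}
Let $d\ge2$, let $K\subset\Rd$ be an open convex body, and let $\eps\in(0,1/3)$. The $\eps$-ADQ for $K$ can be answered deterministically with each of the following pairs of bounds.
\begin{align*}
&\textup{(a)}&&\text{Storage space: }O\big(\eps^{-\beta_d}\ln\tfrac1\eps\big)
&&\text{Query time: }O\big(\eps^{-\frac{2(d-1)}{d+1}}\ln^2\tfrac1\eps\big).\\
&\textup{(b)}&&\text{Storage space: }O\big(\eps^{-\alpha_d}\ln\tfrac1\eps\big)
&&\text{Query time: }O\big(\eps^{-7}\big).\\
&\textup{(c)}&&\text{Storage space: }O\big(\eps^{-\frac d2-\frac{d-1}{d+1}}\big)
&&\text{Query time: }O\big(\ln\tfrac1\eps\big).
\end{align*}
If $K$ is centrally symmetric, the query time can be reduced to $O(\ln^{d+2}\frac1\eps)$ in \textup{(a)} and to $O(\eps^{-2(d-1)/(d+4)}\ln^{d+2}\frac1\eps)$ in \textup{(b)}. All implied constants depend on $d$ alone.
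\end{theorem}

Each of (a) and (c) improves both bounds of \cite{GuNa24} in every dimension $d\ge2$, and so does (b) for symmetric bodies. For $d=3$, the storage exponent falls from $8$ to $17/10$ in (a) and to $15/14$ in (b). For $d=10$, it falls from $25.5$ to about $2.48$ and $2.10$. As in \cite{GuNa24}, the theorem concerns the existence of the data structures, and not the time needed to build them.

\subsection{Sharpness of the storage bound}
Call $K$ \emph{normalized} if it lies between the open balls of radii $1/(2d)$ and $1/2$ about the origin. By John's theorem, every open convex body has a normalized affine image. An \emph{encoding} assigns a bit string to each normalized body, in such a way that a correct answer to the $\eps$-ADQ is a function of the string and the query point. No limit is placed on the time taken to compute this function.

\begin{theorem}\label{T:bits}
Let $d\ge2$, and let $\eps>0$ be sufficiently small in terms of $d$. There is an encoding with $O(\eps^{-\alpha_d}\ln^2\frac1\eps)$ bits. Every encoding uses $\Omega(\eps^{-\alpha_d})$ bits for some centrally symmetric normalized body.
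\end{theorem}

Thus $\alpha_d$ is the true storage exponent, and $\beta_d$ exceeds it by less than $6/(d+4)$. We prove no lower bound on the query time. In particular, we do not know whether the storage in (b) and the query time in (a) can be achieved together for all nonsymmetric bodies.

Two other lines of work are related. First, a random sample of $n=O(\eps^{-3}\ln(1/\eps))$ points of $K$ already determines correct answers with good probability, by the theory of relative approximations \cite{HaSh11}. However, the classical algorithm for the depth of a point in the sample takes time $O(n^{d-1}\ln n)$ \cite{RoSt98}. Second, Anderson and Rademacher \cite{AnRa20} test weak membership in $K_\de$ from random samples when $K$ is symmetric, in time that is polynomial also in $d$. Our treatment of symmetric bodies shares with theirs the use of convex optimization.

\subsection{Our techniques and the role of the Radon transform}
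We cover the relevant part of $K$ by $O(\eps^{-(d-1)/(d+1)})$ Macbeath regions, each of constant size in the Hilbert metric. On each region, the depth in $K$ is proportional to the depth in a smaller body, which an affine map makes round. This turns relative error into additive error. The geometry here goes back to Ewald, Larman, and Rogers \cite{ELR70} and to B\'ar\'any and Larman \cite{BaLa88}. The region containing the query point is found by the ray walk of \cite{AbMo24,GuNa24}.

For (a) and (b), we then store the volume of a cap as a function of its hyperplane, and take the minimum at query time. This function is an antiderivative of a Radon transform, and the Radon transform gains $(d-1)/2$ derivatives in $L^2$; see \cite{Na86}. The smoothness therefore grows with the dimension, and the adaptive partitions of Birman and Solomjak \cite{BiSo67} need only $o(\eps^{-2})$ cells. This gives (a). For (b), we store most of the body as a union of simplices and apply stratified sampling, as in discrepancy theory \cite{BeCh87}, to the thin shell that remains. A coarse adaptive partition tells the algorithm which hyperplanes to examine. Part (c) is a short deduction from the same localization and \cite{AFM17}.

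The lower bound combines boundary perturbations in the manner of Dudley \cite{Du74} with Beck's Fourier method \cite{BeCh87}. Sampling and harmonic analysis were paired in a similar way, for a different sketching problem, by Li, Lin, and Woodruff \cite{LLW23}.

\subsection{Organization of the paper}
Section~\ref{S:prep} contains the geometric tools. Section~\ref{S:global} derives the upper bounds from a local result, which is established in Section~\ref{S:local}. Section~\ref{S:lower} proves the lower bound. Three proofs are postponed to the appendix.

\section{Mathematical preparation}\label{S:prep}

Throughout, $d\ge2$, and the constants in $O$, $\Omega$, and $\asymp$ depend only on $d$. We write $o$ for the origin, $\B(x,r)$ for an open Euclidean ball, $\omega_d=|\B(o,1)|$, $bS$ for the boundary of $S$, and $\#X$ for the cardinality of $X$. Halfspaces are closed. The function $D_K$ is affine invariant, and $v_K=|K|\,D_K$ denotes the unnormalized depth.

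For $x\in K$, let $\|\cdot\|_x$ be the norm with open unit ball $B_x=(K-x)\cap(x-K)$. The \emph{Macbeath regions} at $x$ are $M^\lambda(x)=x+\lambda B_x$. Fix $\theta=1/(24d^2)$. If the closure of $S$ lies in $K$, a \emph{Delone set} in $S$ is a maximal set $X\subset S$ for which the regions $M^\theta(x)$, $x\in X$, are pairwise disjoint. Such a set exists and is finite. The following properties are standard.

\begin{lemma}\label{L:mac}
Let $X$ be a Delone set in $S$.
\begin{itemize}
\item[(a)] If $x\in K$ and $y\in M^\lambda(x)$ with $0<\lambda<1$, then $(1-\lambda)\|\cdot\|_y\le\|\cdot\|_x\le(1+\lambda)\|\cdot\|_y$.
\item[(b)] The regions $M^{3\theta}(x)$, $x\in X$, cover $S$.
\item[(c)] For each $y\in K$, only $O(1)$ points $x\in X$ satisfy $M^{1/2}(x)\cap M^{1/2}(y)\ne\emptyset$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $y+(1-\lambda)B_x\subset K$, we have $(1-\lambda)B_x\subset B_y$. If $w\in B_y$, then $x\pm w/(1+\lambda)$ is a convex combination of the points $y\pm w$ and $x-(y-x)/\lambda$ of $K$. Hence $B_y\subset(1+\lambda)B_x$.

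(b) For $y\in S$, the region $M^\theta(y)$ meets some $M^\theta(x)$ with $x\in X$. By (a), $\|y-x\|_x<\theta+\theta\frac{1+\theta}{1-\theta}<3\theta$.

(c) For each such $x$, the norms $\|\cdot\|_x$ and $\|\cdot\|_y$ agree up to a factor $3$, and $\|x-y\|_y<2$. The $\|\cdot\|_y$-balls of radius $\theta/3$ about these points are disjoint, so a comparison of volumes gives the claim.
\end{proof}

We quote three known results.

\begin{lemma}\label{L:known}
Let $K\subset\Rd$ be an open convex body.
\begin{itemize}
\item[(a)] \textup{(\cite{BaLa88}; see \cite{Ba07}.)} For $\de>0$, $|\{x\in K:D_K(x)\le\de\}|=O(\de^{2/(d+1)}|K|)$.
\item[(b)] \textup{(\cite[Lemma 3.2 and Theorem 3.1]{AbMo24}.)} Suppose that $K$ lies between two balls about $o$ whose radii have ratio $O(1)$. For $0<r<1/2$, the set $(1-r)K$ is covered by the closures of $O(r^{-(d-1)/2})$ regions $M^{1/2}(x)$.
\item[(c)] \textup{(\cite{MeRe91}.)} Suppose that $K$ is centrally symmetric, and that a halfspace $H$ satisfies $|K\cap H|=\de|K|$ with $0<\de<1/2$. Then $bH$ supports $K_\de$. That is, $K_\de$ meets $bH$ and misses the interior of $H$.
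\end{itemize}
\end{lemma}

An invertible affine map $A$ is a \emph{chart} of $K$ if $x=A^{-1}o$ lies in $K$ and
\[
\B(o,2)\subset AM^1(x)\subset\B(o,4d).
\]
By John's theorem, each $x\in K$ has a chart $A_x$ with $A_xx=o$ and $\B(o,3)\subset A_xM^1(x)\subset\B(o,3\sqrt d)$. It satisfies, with room to spare,
\begin{equation}\label{E:chart}
A_xM^{3\theta}(x)\subset\B(o,1/d)\subset\B(o,1)\subset A_xM^{1/2}(x).
\end{equation}

The next result says that, in a chart, depth depends only on a bounded part of the body. Part (a) is a form of the classical comparison between minimal caps and Macbeath regions \cite{ELR70,BaLa88}. The proof is in the appendix.

\begin{theorem}\label{T:loc}
There are constants $C_0$ and $\Lambda>2$, depending only on $d$, with the following property. Let $A$ be a chart of $K$, and put $K'=AK$ and $L=K'\cap\B(o,\Lambda)$.
\begin{itemize}
\item[(a)] If $\|q\|\le1$, then $\omega_d/2\le v_{K'}(q)\le C_0$.
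\item[(b)] If the boundary of a halfspace $H$ is within distance $1$ of $o$, then $|L\cap H|=|K'\cap H|$ or $|L\cap H|>C_0$.
\end{itemize}
Consequently, $v_L(q)=v_{K'}(q)$ whenever $\|q\|\le1$.
\end{theorem}

We call $L$ the \emph{local body} of the chart. Note that $\B(o,2)\subset L\subset\B(o,\Lambda)$. We also recover the count familiar from economic cap coverings \cite{BaLa88}.

\begin{corollary}\label{C:count}
A Delone set $X$ in $K_\de$ has $O(\de^{-(d-1)/(d+1)})$ points.
\end{corollary}

\begin{proof}
By Theorem~\ref{T:loc}(a), every $y\in M^\theta(x)$ satisfies $D_K(y)\asymp1/|A_xK|\asymp|M^\theta(x)|/|K|$. Consider the points $x\in X$ with $2^{-j-1}<D_K(x)\le2^{-j}$. Their regions $M^\theta(x)$ are disjoint, have volume $\Omega(2^{-j}|K|)$, and consist of points of depth $O(2^{-j})$. By Lemma~\ref{L:known}(a), there are $O(2^{j(d-1)/(d+1)})$ of them. Now sum over the $j\ge0$ with $2^{-j}\ge\de$.
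\end{proof}

\section{Algorithms for the $\eps$-ADQ for $K$}\label{S:global}

Let $\eta>0$ be smaller than a suitable dimensional constant, and set
\[
T=\eta^{-1}\sqrt{\ln(1/\eta)},\qquad N=T^{\frac{2(d-1)}{d+4}}.
\]
The \emph{local depth query} for a local body $L$ asks for $v_L(q)$, up to an additive error $O(\eta)$, at a point $q$ with $\|q\|\le1/d$.

\begin{theorem}\label{T:local}
Let $L$ be the local body of a chart of $K$. The local depth query for $L$ can be answered deterministically with each of the following pairs of bounds.
\begin{align*}
&\textup{(a)}&&\text{Storage space: }O\big(T^{\frac{2d}{d+2}}\big)&&\text{Query time: }O\big(T^{\frac{2(d-1)}{d+1}}\ln T\big).\\
&\textup{(b)}&&\text{Storage space: }O(N)&&\text{Query time: }O\big(T^{\frac{7d-2}{d+4}}\big).\\
&\textup{(c)}&&\text{Storage space: }O\big(\eta^{-d/2}\big)&&\text{Query time: }O(\ln T).
\end{align*}
In \textup{(b)}, each stored number has $O(\ln T)$ bits. If $K$ is centrally symmetric and the volume of its image in the chart is available, the query times in \textup{(a)} and \textup{(b)} can be reduced to $O(\ln^{d+2}T)$ and $O(N\ln^{d+1}T)$, respectively.
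\end{theorem}

We take this for granted until the next section, and deduce the upper bounds.

\begin{proof}[Proof of Theorem~\ref{T:main}]
After storing one affine map, we may assume that $K$ is normalized. Then $D_K(o)\ge d^{-d}/2$. Put $\de=\eps d^{-d}/2$, so that $o\in K_\de$. Each $y\in K_\de$ is at distance $\Omega(\de)$ from $bK$. Indeed, the hyperplane through $y$ parallel to a nearest supporting hyperplane cuts off volume $O(\operatorname{dist}(y,bK))$.

Let $X$ be a Delone set in $K_\de$, and let $\eta$ be a small constant multiple of $\eps$. For each $x\in X$, we store
\begin{itemize}
\item[(i)] the chart $A_x$ and the number $|A_xK|$;
\item[(ii)] the $O(1)$ \emph{neighbors} of $x$, that is, the points $x'\in X$ with $M^{1/2}(x)\cap M^{1/2}(x')\ne\emptyset$, including $x$ itself;
\item[(iii)] a data structure from Theorem~\ref{T:local} for the local body of $A_x$.
\end{itemize}
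We also mark a root $x_0\in X$ with $\|A_{x_0}o\|\le1/d$.

Given $q$, the algorithm maintains a point $p$ of the segment $[o,q]$ and a point $x\in X$ with $\|A_xp\|\le1/d$. It starts with $p=o$ and $x=x_0$. In each step, it moves $p$ towards $q$ until either $p=q$ or $A_xp$ has moved by $1/(2d)$ in the maximum norm. Now $\|A_xp\|<1$, so $p\in M^{1/2}(x)$. The algorithm then replaces $x$ by a neighbor $x'$ with $\|A_{x'}p\|\le1/d$.

Suppose that $q\in K_\de$. Then $[o,q]\subset K_\de$, so such a neighbor exists by Lemma~\ref{L:mac}(b) and \eqref{E:chart}. Let $\operatorname{ray}(p)$ be the distance from $p$ to $bK$ in the direction of travel. The distance in the opposite direction is at least $1/(2d)\ge\operatorname{ray}(p)/d$. A full step $w$ from $p$ has $\|w\|_p=\Omega(1)$ by Lemma~\ref{L:mac}(a), and therefore $\|w\|=\Omega(\operatorname{ray}(p))$. Thus $\operatorname{ray}(p)$ decreases geometrically, and the walk reaches $q$ in $O(\ln(1/\de))$ steps. If the walk exceeds this bound or finds no suitable neighbor, then $D_K(q)<\de$, and we correctly report $\eps$.

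Otherwise, the walk ends with $\|A_xq\|\le1/d$. We answer the local depth query at $A_xq$ and divide by $|A_xK|$. By Theorem~\ref{T:loc} and the choice of $\eta$, the result $\widetilde D$ satisfies
\[
|\widetilde D-D_K(q)|\le\tfrac\eps3D_K(q).
\]
We report $\eps$ if $\widetilde D\le(1+\eps/3)\eps$, and $\widetilde D$ otherwise. If $D_K(q)\le\eps$, the report is $\eps$. If $D_K(q)>\eps$ and the report is $\eps$, then $D_K(q)\le\eps\frac{1+\eps/3}{1-\eps/3}\le\frac{\eps}{1-\eps}$, so the report is valid. It is clearly valid in the remaining case.

By Corollary~\ref{C:count}, the storage space is $O(\eps^{-(d-1)/(d+1)})$ times that in Theorem~\ref{T:local}. The query time exceeds that in Theorem~\ref{T:local} by $O(\ln(1/\eps))$. Since $T\asymp\eps^{-1}\sqrt{\ln(1/\eps)}$ and $\frac{7d-2}{d+4}<7$, the stated bounds follow.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{T:bits}]
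It suffices to show that the numbers in (i) need only $O(\ln(1/\eps))$ bits. The coefficients of $A_x$ are $O(1/\de)$, because $M^1(x)$ contains a ball of radius $\Omega(\de)$ about $x$. Round them to multiples of a small dimensional constant $\kappa$, obtaining a map $\widetilde A_x$. Then $\widetilde A_x-A_x=O(\kappa)$ on $K$, so $\widetilde A_xA_x^{-1}$ is within $O(\kappa)$ of the identity on $\B(o,3)$. By Lemma~\ref{L:mac}(a), $\widetilde A_x$ is still a chart, and it still satisfies \eqref{E:chart}. We build the data structure with $\widetilde A_x$ in place of $A_x$. The number $|\widetilde A_xK|$ lies between $\Omega(1)$ and $O(1/\de)$, and is needed only up to an error $\eta$.
\end{proof}

\section{Algorithms for the local depth query}\label{S:local}

Fix a local body $L$, and write points of $\Rd$ as $x=(x',x_d)$. Sort halfspaces into $2d$ families according to the position and sign of a largest coordinate, in absolute value, of their normals. We treat each family separately and take the least answer. After a change of coordinates, a family consists of the halfspaces
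\[
H(a,t)=\{x:\langle a,x'\rangle+x_d\le t\},\qquad a\in[-1,1]^{d-1},\ t\in\R.
\]
Put $V(a,t)=|L\cap H(a,t)|$ and $Q_0=[-1,1]^d$. The hyperplane $bH(a,t)$ contains $q$ exactly when $t=t_q(a):=\langle a,q'\rangle+q_d$. For $\|q\|\le1/d$, we have $|t_q(a)|<3/4$. Our task is to approximate the minimum of
\[
G_q(a)=V(a,t_q(a)),\qquad a\in[-1,1]^{d-1}.
\]
Since $L\subset\B(o,\Lambda)$, the function $V$ is $O(1)$-Lipschitz. For $(a,t)\in Q_0$, the hyperplane $bH(a,t)$ is within distance $1$ of $o$. Since $\B(o,2)\subset L$, it follows that
\begin{equation}\label{E:slope}
\partial_tV\ge c_1\quad\text{on }Q_0,
\end{equation}
where $c_1>0$ is a dimensional constant.

The algorithms rest on two approximations of $V$, both proved in the appendix. A \emph{dyadic tree} is obtained from $Q_0$ by repeatedly subdividing a cube into $2^d$ equal closed cubes.

\begin{lemma}\label{L:tree}
For every integer $m\ge1$, there is a dyadic tree with the following properties.
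\begin{itemize}
\item[(a)] For each $j\ge0$, the number of subdivided cubes of generation $j$ is $O(4^{-j}(T/m)^2)$.
\item[(b)] If a leaf is cut into $m^d$ equal subcubes, then on each of them $V$ is within $O(\eta)$ of a polynomial of degree at most $d$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L:sketch}
There is a list of $O(N)$ numbers, each of $O(\ln T)$ bits, from which $V$ can be computed deterministically up to an error $O(\eta)$, at any point of $Q_0$, in time $O(N)$.
\end{lemma}

\subsection{The data structures and the algorithms}
Both algorithms use the same subroutine. Given a cube $Q\subset Q_0$ and a polynomial $P$ of bounded degree with $P=V+O(\eta)$ on $Q$, it minimizes $P$ over $Q\cap\{t=t_q(a)\}$. The assertion that $P\le\nu$ somewhere on this set is a fixed first-order formula in $O(1)$ real parameters. By the Tarski--Seidenberg theorem, it can be decided with $O(1)$ arithmetic operations and comparisons. Bisection on $\nu$ therefore finds the minimum, up to $\eta$, in time $O(\ln T)$.

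For Theorem~\ref{T:local}(a), we store the tree of Lemma~\ref{L:tree} with $m=1$, together with a polynomial at each leaf. The algorithm descends through the cubes that meet the hyperplane $\{t=t_q(a)\}$. It runs the subroutine at each leaf that it reaches, and returns the least value.

For Theorem~\ref{T:local}(b), we store the list of Lemma~\ref{L:sketch} and the tree of Lemma~\ref{L:tree} with
\[
m=\Big\lceil T^{\frac{3d+2}{d(d+4)}}\Big\rceil,
\]
but no polynomials. The algorithm cuts every leaf into $m^d$ subcubes. On each subcube that meets $\{t=t_q(a)\}$, it evaluates $V$ approximately on the regular grid of $(d+1)^d$ points. It interpolates these values by a polynomial of degree at most $d$ in each variable, and runs the subroutine. Again it returns the least value.

\subsection{Analysis: correctness}
In (a), each stored polynomial is within $O(\eta)$ of $V$ on its cube. The same holds for the interpolants in (b), by Lemma~\ref{L:tree}(b). Indeed, interpolation reproduces polynomials of degree at most $d$, and its operator norm for the supremum norm depends only on $d$. The cubes cover $Q_0$, so both algorithms return $\min G_q+O(\eta)$.

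\subsection{Analysis: storage space and query time}
For $E\ge1$ and $1\le k\le d$, summing two geometric series gives
\begin{equation}\label{E:sum}
\sum_{j\ge0}\min\{2^{jk},4^{-j}E^2\}=O\big(E^{\frac{2k}{k+2}}\big).
\end{equation}
There are $2^{jd}$ dyadic cubes of generation $j$, and a hyperplane meets $O(2^{j(d-1)})$ of them. We apply \eqref{E:sum} with $k=d$ and with $k=d-1$. It shows that the tree with $m=1$ has $O(T^{2d/(d+2)})$ nodes, and that a query visits $O(T^{2(d-1)/(d+1)})$ of them. This proves Theorem~\ref{T:local}(a). The tree has depth $O(\ln T)$, so it also yields any single value of $V$ on $Q_0$, up to $O(\eta)$, in time $O(\ln T)$.

In (b), we have $T/m\le N^{(d+2)/(2d)}$, so the tree has $O(N)$ nodes. The number of subcubes is $O(Nm^d)=O(T^{5d/(d+4)})$, and each takes time $O(N+\ln T)=O(N)$. This proves Theorem~\ref{T:local}(b).

\subsection{Centrally symmetric bodies}
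Suppose that the body $K'$ of Theorem~\ref{T:loc} is centrally symmetric, about any point. We show that $O(\ln^{d+1}T)$ approximate evaluations of $V$ suffice. This gives the last assertion of Theorem~\ref{T:local}.

First, let $f$ be a convex $O(1)$-Lipschitz function on an interval of length at most $2$, whose values are available up to an error $\eta$. Its minimum can be found up to $O(\eta)$ with $O(\ln T)$ evaluations, by a three-point search as in \cite{AFHKR13}. Evaluate $f$ at the three points that divide the interval into quarters. If two results differ by more than $2\eta$, convexity lets us discard an outer quarter, and we repeat. Otherwise, the three true values are within $4\eta$ of each other. By convexity, the middle value is then within $8\eta$ of the minimum, and we stop. We also stop once the interval is shorter than $\eta$.

Minimizing over some of the variables preserves convexity and the Lipschitz bound. Hence nested searches minimize such a function on a cube in $[-1,1]^{d-1}$, up to $O(\eta)$, with $O(\ln^{d-1}T)$ evaluations.

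We know that $v_L(q)\le\nu_*:=\min\{C_0,|K'|/2\}$, and we locate $v_L(q)$ by bisection. Given $\nu\in(0,\nu_*)$, it suffices to certify, for each of the $2d$ families, that $\min G_q\le\nu+O(\eta)$ or that $\min G_q\ge\nu-O(\eta)$. Cut $[-1,1]^{d-1}$ into $O(1)$ cubes $Q$, on each of which $G_q$ oscillates by at most $c_1/20$. We treat these one at a time. Evaluate $G_q$ at the center of $Q$; the error is at most $c_1/20$, since $\eta$ is small. If the result differs from $\nu$ by more than $c_1/10$, we know the sign of $G_q-\nu$ throughout $Q$.

Otherwise, $|G_q-\nu|\le c_1/5$ on $Q$. By \eqref{E:slope}, each $a\in Q$ has a unique $\tau(a)\in[-1,1]$ with $V(a,\tau(a))=\nu$. The function $\Phi=t_q-\tau$ is $O(1)$-Lipschitz and has the same sign as $G_q-\nu$, and $|\Phi|\asymp|G_q-\nu|$. Bisection in $t$ computes $\Phi(a)$ up to $O(\eta)$ with $O(\ln T)$ evaluations of $V$. Since $\nu<C_0$, Theorem~\ref{T:loc}(b) gives $|K'\cap H(a,\tau(a))|=\nu$. By Lemma~\ref{L:known}(c),
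\[
\tau(a)=\min\big\{\langle a,y'\rangle+y_d:\ y\in K'_{\nu/|K'|}\big\},\qquad a\in Q.
\]
Thus $\Phi$ is convex on $Q$. The nested search approximates its minimum, and the sign of the result gives the required certificate on $Q$. Each of the $O(\ln T)$ values of $\nu$ costs $O(\ln^dT)$ evaluations of $V$, as claimed.

\subsection{Logarithmic query time}
It remains to prove Theorem~\ref{T:local}(c). By the Brunn--Minkowski inequality, $v_L^{1/d}$ is an infimum of concave functions on $L$. Hence $F=1+|L|^{1/d}-v_L^{1/d}$ is convex, and $1\le F=O(1)$ on $\B(o,2)$. Its subgradients on $\B(o,1)$ are therefore $O(1)$. Choose a finite set $\mathcal W\subset\R^{d+1}$ of vectors of norm $O(1)$ such that
\[
F_0(q)=\max_{w\in\mathcal W}\langle w,(q,1)\rangle
\]
satisfies $F_0\ge1$ and $|F_0-F|\le\eta$ on $\B(o,1)$. The polytope
\[
\Pi=\{p\in[-2,2]^{d+1}:\langle w,p\rangle\le1\text{ for all }w\in\mathcal W\}
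\]
lies between two balls about the origin with radii $\asymp1$. The ray from the origin through $(q,1)$ leaves $\Pi$ at $(q,1)/F_0(q)$.

For such a polytope in $\R^{d+1}$, \cite[Lemma 2.2]{AFM17} provides a data structure with storage space $O(\eta^{-d/2})$ and query time $O(\ln(1/\eta))$. Given a ray from the origin, it returns a point of the ray that is not interior to $\Pi$ and is within distance $\eta$ of $\Pi$. This point determines $F_0(q)$, and hence $v_L(q)$, up to $O(\eta)$. The proof of Theorem~\ref{T:local} is complete.

\section{A lower bound on the storage space}\label{S:lower}

We now prove the lower bound in Theorem~\ref{T:bits}. We construct $2^{\Omega(\eps^{-\alpha_d})}$ bodies, no two of which can share a bit string.

\subsection{The bodies}
Put $n=d-1$. Let $R\ge10$ and let $h>0$ be small; both are chosen below. Fix a nonzero smooth function $\psi:\R^n\to[0,1]$ that is supported in $\{\|x\|\le1/(12\sqrt n)\}$ and whose Hessian has norm at most $1$. Let $\phi(x)=h^2\psi(x/h)$ and $Z=\{z\in h\mathbb Z^n:\|z\|\le R/4\}$. For $I\subset Z$, set $g_I=\sum_{z\in I}\phi(\cdot-z)$ and
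\[
K^I=\big\{(x,y)\in\R^n\times\R:\ \|x\|^2+g_I(x)<y<2R^2-\|x\|^2-g_I(-x)\big\}.
\]
The summands of $g_I$ have disjoint supports, so $K^I$ is convex. It is symmetric about $(o,R^2)$, and its volume depends on $I$ only through $\#I$. The single affine map $(x,y)\mapsto\big(\frac{x}{2R},\frac{y-R^2}{2R^2}\big)$ normalizes all these bodies, so we may work with them as they are.

By the Gilbert--Varshamov bound and the pigeonhole principle, there is a family $\mathcal F$ of $2^{\Omega(\#Z)}$ subsets of $Z$, all of the same size, any two of which differ in at least $\#Z/4$ elements. The corresponding bodies have a common volume $\mathcal V\asymp R^{d+1}$.

For $p\in\R^n$ and $s\in[1,2]$, define
\[
H_{p,s}=\{y\le2\langle p,x\rangle-\|p\|^2+s\},\qquad
V_I(p,s)=\int_{\R^n}\big(s-\|x-p\|^2-g_I(x)\big)_+\,dx.
\]
If $\|p\|\le R/2$, the part of $H_{p,s}$ above the graph of $\|x\|^2+g_I(x)$ lies below height $R^2/2$ and inside $K^I$. For such $p$, therefore,
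\begin{equation}\label{E:caps}
|K^I\cap H_{p,s}|=V_I(p,s)<\mathcal V/2,\qquad V_I(p,s)\asymp1.
\end{equation}
If $\|p\|>R/2$, then $V_I(p,s)$ does not depend on $I$.

\begin{lemma}\label{L:sep}
For distinct $I,J\in\mathcal F$, there exist $p$ with $\|p\|\le R/2$ and $s\in[1,2]$ such that $|V_I(p,s)-V_J(p,s)|=\Omega(h^{(d+4)/2})$.
\end{lemma}

\begin{proof}
Because the supports are disjoint, $V_I(p,s)=V_\emptyset(p,s)-\sum_{z\in I}u(p-z,s)$, where
\[
u(p,s)=\int_{\R^n}\int_0^{\phi(x)}\mathbf 1\{\|x-p\|^2<s-w\}\,dw\,dx.
\]
Let $\chi_r$ be the Fourier transform of the indicator of the ball of radius $r$ about the origin of $\R^n$. Taking the Fourier transform in $p$, we get
\[
\widehat u(\xi,s)=\int_{\R^n}e^{-i\langle\xi,x\rangle}\int_0^{\phi(x)}\chi_{\sqrt{s-w}}(\xi)\,dw\,dx.
\]
Let $\xi\in\Xi=[2\pi/h,4\pi/h]^n$ and $r\in[1/2,2]$. The standard asymptotics of Bessel functions give, for some $c_n>0$,
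\[
\chi_r(\xi)=c_nr^{\frac{n-1}2}\|\xi\|^{-\frac{n+1}2}\Big(\cos\big(r\|\xi\|-\tfrac{(n+1)\pi}4\big)+O(h)\Big),
\qquad\partial_r\chi_r(\xi)=O\big(h^{\frac{n-1}2}\big).
\]
Since $0\le\phi\le h^2$ and $\int\phi\asymp h^{n+2}$, it follows that
\[
\widehat u(\xi,s)=\widehat\phi(\xi)\,\chi_{\sqrt s}(\xi)+O\big(h^{n+2}\,h^{\frac{n+3}2}\big).
\]
On the support of $\phi$ we have $|\langle\xi,x\rangle|\le\pi/3$, so $|\widehat\phi(\xi)|=\Omega(h^{n+2})$. Averaging the squared cosine gives $\int_1^2|\chi_{\sqrt s}(\xi)|^2ds=\Omega(h^{n+1})$. In $L^2[1,2]$, the error term is thus $O(h)$ times the main term. Hence, for small $h$,
\[
\int_1^2|\widehat u(\xi,s)|^2\,ds=\Omega(h^{3n+5}),\qquad\xi\in\Xi.
\]
The functions $e^{-i\langle\xi,z\rangle}$, $z\in Z$, are orthogonal on $\Xi$, and $\#Z\asymp(R/h)^n$. By Plancherel's theorem,
\begin{align*}
\int_1^2\!\int_{\R^n}|V_I-V_J|^2\,dp\,ds
&\ge\Omega(h^{3n+5})\int_\Xi\Big|\sum_{z\in Z}\big(\mathbf 1_I(z)-\mathbf 1_J(z)\big)e^{-i\langle\xi,z\rangle}\Big|^2d\xi\\
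&=\Omega\big(h^{2n+5}\,\#Z\big)=\Omega\big(h^{d+4}R^n\big).
\end{align*}
The integrand on the left vanishes for $\|p\|>R/2$, and the lemma follows.
\end{proof}

\subsection{From caps to depth queries}
Take $R=c\,\eps^{-1/(d+1)}$ and $h=C\eps^{2/(d+4)}$, with $c$ small and $C$ large. These values are admissible once $\eps$ is small. By \eqref{E:caps} and Lemma~\ref{L:sep}, for any distinct $I,J\in\mathcal F$ we can find $p$ and $s$ such that, possibly after exchanging $I$ and $J$,
\[
\eps\mathcal V<V_J(p,s)<(1-\eps)^2\,V_I(p,s).
\]
By Lemma~\ref{L:known}(c), there is a point $q\in bH_{p,s}$ with $D_{K^I}(q)=V_I(p,s)/\mathcal V$. By the definition of depth, $D_{K^J}(q)\le V_J(p,s)/\mathcal V$. Every correct answer at $q$ for $K^I$ is at least $(1-\eps)V_I(p,s)/\mathcal V$. Every correct answer at $q$ for $K^J$ is at most $(1-\eps)^{-1}V_J(p,s)/\mathcal V$, which is strictly smaller.

The bodies $K^I$, $I\in\mathcal F$, must therefore receive distinct strings. One of these strings has length
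\[
\Omega(\#Z)=\Omega\big((R/h)^{d-1}\big)=\Omega(\eps^{-\alpha_d}).
\]
This completes the proof of Theorem~\ref{T:bits}.

\section*{Appendix: Deferred proofs}

\begin{proof}[Proof of Theorem~\ref{T:loc}]
(a) The lower bound holds because $\B(q,1)\subset K'$. For the upper bound, consider the polar body $P=\{u:\langle u,z\rangle\le1\text{ for all }z\in K'\}$. It contains $o$, and its points have norm at most $1/2$. For each unit vector $u$, at least one of the points $\pm4du$ lies outside $K'$. Hence $P$ has width at least $1/(4d)$ in every direction. By John's theorem, $P$ contains a closed ball of radius $r=1/(8d^2)$. If $y$ is its center, then
\[
\langle y,z\rangle+r\|z\|\le1\quad\text{for all }z\in K'.
\]
If $z\in K'$ and $\langle y,z-q\rangle\ge0$, this gives $r\|z\|\le1-\langle y,q\rangle\le3/2$. So some hyperplane through $q$ cuts off a cap contained in $\{\|z\|\le12d^2\}$; when $y=o$, any hyperplane will do. We take $C_0=\omega_d(12d^2)^d$.

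(b) The set $\B(o,2)\cap H$ contains a ball $B$ of radius $1/2$. If $K'\cap H\not\subset\B(o,\Lambda)$, then by convexity $K'\cap H$ contains a point $z$ with $\|z\|=\Lambda$. The convex hull of $B$ and $z$ has volume $\Omega(\Lambda-2)$, and its interior lies in $L\cap H$. Choose $\Lambda$ so large that this volume exceeds $C_0$.

Finally, $v_L(q)\le v_{K'}(q)$ because $L\subset K'$. By (a) and (b), every halfspace $H$ with $q\in bH$ satisfies $|L\cap H|\ge v_{K'}(q)$. This gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:tree}]
For a smooth function $F$ and a cube $Q$ of side $\ell(Q)$, let $J_F(Q)$ be the square of the Sobolev seminorm of order $(d+2)/2$:
\[
J_F(Q)=
\begin{cases}
\displaystyle\sum_{|\gamma|=(d+2)/2}\int_Q|\partial^\gamma F|^2,&d\text{ even},\\[3ex]
\displaystyle\sum_{|\gamma|=(d+1)/2}\int_Q\int_Q\frac{|\partial^\gamma F(y)-\partial^\gamma F(z)|^2}{\|y-z\|^{d+1}}\,dy\,dz,&d\text{ odd}.
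\end{cases}
\]
We use three standard facts. First, $\sum_iJ_F(Q_i)\le J_F(Q)$ for subcubes $Q_i\subset Q$ with disjoint interiors. Second, $J_F(Q)=O\big(\int\|\xi\|^{d+2}|\widehat F(\xi)|^2d\xi\big)$ for $F\in L^2(\Rd)$. Third, there is a polynomial $P$ of degree at most $d$ with
\begin{equation}\label{E:poly}
\sup_Q|F-P|=O\big(\ell(Q)\,J_F(Q)^{1/2}\big).\tag{A.1}
\end{equation}
On the unit cube, \eqref{E:poly} follows from the Sobolev embedding and the Bramble--Hilbert lemma; see \cite{BiSo67,DuSc80}. The general case follows by scaling, since $(d+2)/2-d/2=1$.

We apply these facts to a mollification of $V$. Let $\varphi$ be an even Schwartz function on $\R$ such that $0\le\widehat\varphi\le1$, $\widehat\varphi=1$ on $[-1,1]$, and $\widehat\varphi=0$ outside $[-2,2]$. Put $\Theta(z)=\int_{-\infty}^z\varphi$, and define
\[
V_\sigma(a,t)=\int_L\Theta\Big(\frac{t-\langle a,x'\rangle-x_d}{\sigma}\Big)\,dx,\qquad(a,t)\in\Rd,\ \sigma>0.
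\]
This is the convolution of $V$, in the variable $t$, with $\sigma^{-1}\varphi(\cdot/\sigma)$. Since $V$ is Lipschitz, $V_\eta=V+O(\eta)$. We claim that
\begin{equation}\label{E:energy}
J_{V_\eta}(Q_0)=O(\ln(1/\eta)).\tag{A.2}
\end{equation}

The derivatives of $V_1$ of each fixed order are $O(1)$, so it suffices to consider $W=V_\eta-V_1$. We have
\[
\Theta(z/\eta)-\Theta(z)=\frac1{2\pi}\int\mu(\tau)e^{i\tau z}\,d\tau,\qquad
\mu(\tau)=\frac{\widehat\varphi(\eta\tau)-\widehat\varphi(\tau)}{i\tau}.
\]
The function $\mu$ is supported in $\{1\le|\tau|\le2/\eta\}$, and $|\mu(\tau)|\le1/|\tau|$. Let
\[
f(x',\tau)=\int\mathbf 1_L(x',x_d)\,e^{-i\tau x_d}\,dx_d.
\]
Then $f=0$ for $\|x'\|\ge\Lambda$. Also $|f|\le2/|\tau|$, because every line meets $L$ in an interval. Using Fubini's theorem and the substitution $\zeta=-\tau x'$, we obtain
\begin{align*}
W(a,t)&=\frac1{2\pi}\iint\mu(\tau)f(x',\tau)\,e^{i\tau(t-\langle a,x'\rangle)}\,dx'\,d\tau\\
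&=\frac1{2\pi}\iint\frac{\mu(\tau)f(-\zeta/\tau,\tau)}{|\tau|^{d-1}}\,e^{i(\langle\zeta,a\rangle+\tau t)}\,d\zeta\,d\tau.
\end{align*}
Thus $\widehat W(\zeta,\tau)=O(|\tau|^{-d-1})$, and $\widehat W$ is supported where $\|\zeta\|\le\Lambda|\tau|$ and $1\le|\tau|\le2/\eta$. Therefore
\[
J_W(Q_0)=O\Big(\int_1^{2/\eta}\tau^{d+2}\,\tau^{-2d-2}\,\tau^{d-1}\,d\tau\Big)=O(\ln(1/\eta)),
\]
which proves \eqref{E:energy}.

Starting from $Q_0$, subdivide a cube $Q$ whenever $\ell(Q)^2J_{V_\eta}(Q)>(m\eta)^2$. A subdivided cube of generation $j$ has $J_{V_\eta}(Q)>4^{j-1}(m\eta)^2$, so (a) follows from \eqref{E:energy}. In particular, the process terminates. If $Q'$ is one of the $m^d$ subcubes of a leaf $Q$, then
\[
\ell(Q')J_{V_\eta}(Q')^{1/2}\le\frac{\ell(Q)}mJ_{V_\eta}(Q)^{1/2}\le\eta.
\]
Now (b) follows from \eqref{E:poly}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sketch}]
Put $h=T^{-2/(d+4)}$, so that $N=h^{-(d-1)}$ and $\eta\le h$. In this proof, Macbeath regions and charts are those of $L$.

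\emph{The core.} Let $Y$ be a Delone set in $(1-h^2)L$. By Lemma~\ref{L:known}(b) and Lemma~\ref{L:mac}(c), $\#Y=O(N)$. By \eqref{E:chart}, the parallelepipeds $\Pi_y=A_y^{-1}([-1/d,1/d]^d)$, $y\in Y$, satisfy $M^{3\theta}(y)\subset\Pi_y\subset M^{1/2}(y)$. Hence their union $U$ satisfies
\[
(1-h^2)L\subset U\subset L,
\]
and each of them meets $O(1)$ others. List them in any order. Up to a null set, the part of $\Pi_y$ not covered by its predecessors is a union of cells of an arrangement of $O(1)$ hyperplanes. So $U$ is a union of $O(N)$ simplices with disjoint interiors.

We store these simplices, with their vertices rounded to within $\eta/N$. Rounding changes each simplex by a set of volume $O(\eta/N)$. For any halfspace $H$, we can then compute $|U\cap H|$ up to $O(\eta)$ in time $O(N)$.

\emph{The shell.} Divide the boundary of $[-1,1]^d$ into $O(N)$ equal $(d-1)$-dimensional cubes of side $\asymp h$. Let $\Gamma_i$ be the cones over them with apex $o$, and set
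\[
R_i=\Gamma_i\cap\big(L\setminus(1-h)L\big),\qquad S_i=\Gamma_i\cap(L\setminus U)\subset R_i.
\]
Since $\B(o,2)\subset L\subset\B(o,\Lambda)$, the radial function of $L$ is $O(1)$-Lipschitz on the unit sphere, and $|\Gamma_i\cap L|\asymp h^{d-1}$. Therefore
\[
\operatorname{diam}R_i=O(h),\qquad|R_i|\asymp h^d,\qquad|S_i|=O(h^{d+1}).
\]

Let $H=H(a,t)$ with $(a,t)\in Q_0$. We claim that only $O(h^{2-d})$ of the sets $R_i$ come within distance $h$ of $bH$. These sets lie in a slab of width $O(h)$ about $bH$. Since $h$ is small, each hyperplane of the slab parallel to $bH$ contains a point $p$ with $\|p\|\le3/2$. For $y\in L$,
\[
(1-4h)y+4hp=(1-4h)y+3h\cdot\tfrac43p\in(1-h)L.
\]
So the section of $(1-h)L$ by this hyperplane contains a copy of the section of $L$, shrunk by the factor $1-4h$. The section of $L\setminus(1-h)L$ thus has area $O(h)$. Hence the slab meets $L\setminus(1-h)L$ in volume $O(h^2)$, and the claim follows.

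\emph{The sample.} For each $i$ with $|S_i|>0$, choose a uniform random point of $S_i$, independently. Round it to a point $z_i$ with $O(\ln T)$ bits, moving it by at most $\eta$. Put
\[
\Sigma(H)=\sum_i|S_i|\,\mathbf 1_H(z_i).
\]
Rounding matters only within distance $\eta$ of $bH$, so $\mathbb E\,\Sigma(H)=|(L\setminus U)\cap H|+O(\eta)$. By the claim, all but $O(h^{2-d})$ summands are constant. The squares of the weights of the others add up to
\[
O\big(h^{2-d}h^{2d+2}\big)=O(h^{d+4})=O\Big(\frac{\eta^2}{\ln(1/\eta)}\Big).
\]
By Hoeffding's inequality, for a large dimensional constant $C$,
\[
\mathbb P\big(|\Sigma(H)-\mathbb E\,\Sigma(H)|>C\eta\big)\le\eta^{d+1}.
\]
A grid of mesh $\asymp\eta$ in $Q_0$ has $O(\eta^{-d})$ points. Since $\eta$ is small, some choice of the $z_i$ has deviation at most $C\eta$ at every point of this grid. Fix such a choice. We store these points and the weights $|S_i|$, the latter rounded to within $\eta/N$.

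To evaluate $V(a,t)$, move $(a,t)$ to a nearest grid point, found by binary search. This changes $V$ by $O(\eta)$. Then add the contributions of the simplices and of the weighted points. The total error is $O(\eta)$, and the time is $O(N)$.
\end{proof}

\end{document}
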